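# The value of foresight in replicator dynamics subject to exploration cost

Claude

*Autonomous unpublished manuscript*

***Abstract***

Yoshioka recently introduced evolutionary game dynamics in which agents look ahead with a discount rate $\delta$ and share an exploration budget $\varepsilon$. We ask whether, at the same budget, a forward-looking population approaches equilibrium faster than a myopic one. We answer this for the replicator protocol with the unregularized cost constraint, in terms of the horizon $h=\sqrt{\varepsilon}/\delta$. In a potential game, myopia maximizes the instantaneous gain. Nevertheless, for a smooth population-independent utility with a unique, interior, nondegenerate maximum in dimension $d$ and a positive continuous initial density, the exponential convergence rate is $\sqrt{\varepsilon(1+h)/d}$ up to universal factors whenever $1+h\le d$. For normalized Lipschitz potential games on $[0,1]^d$ started from the uniform distribution, with $\varepsilon$ fixed, the worst-case time to reach a fixed small Nash gap stays bounded as $d\to\infty$ if and only if $\delta=O(1/d)$. We also show that no horizon gives the other two protocols of the framework this property.

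# 1. Introduction

## 1.1 Study background

Evolutionary game dynamics (EGDs) on continuous action spaces govern the distribution of actions in a population of revising agents [3]. Forward-looking agents have been studied in population games [10] and in models of costly imitation [15,18,19]. Yoshioka [22] combined foresight with an explicit budget. In his model, the utility is replaced by the solution to a static Hamilton–Jacobi–Bellman (HJB) equation, and a Lagrangian multiplier keeps the aggregate cost of revising at a prescribed level. He proved well-posedness for large discount rates, with a regularized constraint in the replicator case, and computed examples. Yoshioka and Tanaka [23] extended the cost-constrained logit model to heterogeneous agents.

A common budget makes the speeds of different dynamics comparable, and a comparison among protocols was suggested in [22]. It also raises a different question: **how much faster does a population become, at no extra cost, when its agents look further ahead?**

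Even the sign of the effect is unclear. For the replicator protocol, the budget fixes the speed in the Fisher–Rao metric, and the myopic replicator dynamic is the steepest ascent of a potential in that metric [20]. Foresight can therefore only reduce the instantaneous gain.

The closest quantitative results concern myopic dynamics. For a population-independent utility, the myopic model is annealing at constant thermodynamic speed [16]. Kalai and Vempala [13] showed that annealing over a convex body needs about $\sqrt d$ phases, and that other log-concave distributions do essentially no better. The usual bounds for replicator and mirror descent dynamics grow with a relative entropy, and hence with the dimension [5,7]. Related no-regret dynamics can be exponentially slow in potential games [2].

Other work improves the replicator dynamic by momentum [8] or payoff prediction [1], or proves stability under anticipatory payoffs [12]. In particular, Abdelraouf and Shamma [1] showed that an anticipatory replicator dynamic earns at least the cumulative reward of the standard one. These comparisons do not hold the revision cost fixed. Monotone transformations of the utility appear in [9,17], where they are prescribed by the modeler. We are not aware of an earlier result that gives the convergence speed, at fixed cost, as a function of horizon and dimension.

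## 1.2 Aim and contribution

We determine this dependence for the replicator model of [22] without regularization. Let $h=\sqrt\varepsilon/\delta$.

First, for population-independent utilities, we prove a convergence bound in which the logarithmic rarity of near-optimal actions is divided by a factor of order $1+h$ (**Proposition 1**). When near-optimal utilities follow a power law, as at a nondegenerate maximum, we prove a reverse bound (**Propositions 2–3**). At such a maximum, foresight accelerates convergence by a factor of order exactly $\sqrt{1+h}$ until $h$ is of order $d$.

Second, we treat Lipschitz potential games, including nonconcave ones. For sufficiently long horizons, our bound on the time to reach an approximate Nash equilibrium involves the dimension only through $d/h$ (**Proposition 4**). For a uniform initial condition and a fixed small accuracy, a horizon at least proportional to $d$ is necessary and sufficient for a bounded worst-case time (**Proposition 5**). For concave potentials, we obtain an $O(1/t)$ bound whose entropy term vanishes as $\delta\to0$ (**Proposition 6**).

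Third, we show by an example that the Brown–von Neumann–Nash (BNN) and logit models of [22] are not dimension-free at any horizon (**Proposition 7**).

The main tool is a Lyapunov function that adds a rank-dependent expectation, in the sense of Yaari [21], to the potential. It records progress among rare good actions before that progress is visible in the potential.

## 1.3 Structure of this paper

**Section 2** recalls the model. **Section 3** states the main results. **Section 4** compares the three protocols on one example, and **Section 5** concludes. The proofs are collected in the **Appendix**.

# 2. Evolutionary game dynamics

The action space $\Omega$ is a compact metric space, and the cube $[0,1]^d$ always carries the maximum norm. The set $\mathcal P$ of probability measures on $\Omega$ carries the distance induced by $\|\mu\|_{\rm TV}=\sup_{|g|\le1}\int g\,\mathrm d\mu$. We write $\mathbb E_\mu$ and $\mathbb V_\mu$ for expectation and variance, and $\mathrm{KL}$ for relative entropy. The symbols $\vee$, $\wedge$ and $(\cdot)_+$ denote maximum, minimum and positive part.

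## 2.1 The forward-looking replicator model

Fix a utility $U:\Omega\times\mathcal P\to\mathbb R$, a budget $\varepsilon>0$ and a discount rate $\delta\in(0,\infty]$. The model of [22, Section 3.3], with the replicator protocol and no regularization, is

$$\frac{\mathrm d\mu_t}{\mathrm dt}=\left(V-\mathbb E_{\mu_t}V\right)\mu_t,\qquad V=\frac{\Phi}{\eta}.\tag{1}$$

At each time, the value function $\Phi\in C(\Omega)$ and the multiplier $\eta>0$ solve

$$\Phi(x)=U(x,\mu_t)+\frac1{2\delta\eta}\int_\Omega\left(\Phi(z)-\Phi(x)\right)_+^2\mu_t(\mathrm dz),\tag{2}$$

$$\frac12\int_\Omega\int_\Omega\left(V(z)-V(x)\right)_+^2\mu_t(\mathrm dz)\mu_t(\mathrm dx)=\varepsilon.\tag{3}$$

The left-hand side of (3) equals $\frac12\mathbb V_{\mu_t}V$. We call $h=\sqrt\varepsilon/\delta\in[0,\infty)$ the *horizon*. The myopic model is the case $h=0$, where $\Phi=U$.

## 2.2 Measures of performance

The Nash gap and its hitting time are

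$$G(\mu)=\max_{x\in\Omega}U(x,\mu)-\mathbb E_\mu U(\cdot,\mu),\qquad T(\zeta)=\inf\{t\ge0:G(\mu_t)\le\zeta\},$$

where $\zeta\in(0,1)$ throughout. The Nash equilibria are the zeros of $G$.

We call $U$ a *potential game* (cf. [4]) if some $P:\mathcal P\to\mathbb R$ satisfies

$$P(\nu)-P(\mu)=\int_0^1\int_\Omega U\big(x,\mu+a(\nu-\mu)\big)\,(\nu-\mu)(\mathrm dx)\,\mathrm da$$

for all $\mu,\nu\in\mathcal P$. A population-independent utility $U=f(x)$ has the potential $\mathbb E_\mu f$. In a potential game, (1) and (3) give

$$\frac{\mathrm d}{\mathrm dt}P(\mu_t)=\mathrm{Cov}_{\mu_t}(U,V)\le\sqrt{2\varepsilon\,\mathbb V_{\mu_t}U},$$

with equality when $h=0$. This is the sense in which myopia is instantaneously optimal.

# 3. Mathematical analysis

## 3.1 Preparation

The following assumption is in force throughout.

***Assumption 1.*** *The initial condition $\mu_0$ has full support. There is $L\in[0,1]$ such that, for all $x,y\in\Omega$ and $\mu,\nu\in\mathcal P$,*

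$$0\le U(x,\mu)\le1,\qquad |U(x,\mu)-U(y,\nu)|\le\operatorname{dist}(x,y)+L\|\mu-\nu\|_{\rm TV}.$$

An increasing affine change of $U$ leaves the trajectory unchanged, so any bounded Lipschitz utility can be normalized in this way.

The existence result of [22] does not cover our setting. We therefore record a preparatory lemma that fixes the meaning of a solution.

***Lemma 1.*** *The system (1)–(3) has a unique maximal solution, defined on an interval $[0,T_*)$ with $T_*\in[0,\infty]$. If $T_*=0$, then $\mu_0$ is a Nash equilibrium. If $0<T_*<\infty$, then $\mu_t$ converges in total variation to a Nash equilibrium as $t\uparrow T_*$.*

When $T_*<\infty$, we let $\mu_t$ stay at this equilibrium for $t\ge T_*$. No attempt is made to optimize the numerical constants below.

## 3.2 Population-independent utilities

The first bound needs no assumption on the shape of the utility.

***Proposition 1.*** *Let $U=f(x)$, $\Lambda=\ln(2/\zeta)$ and $H=-\ln\mu_0(f\ge\max f-\zeta/2)$. Then, for every $h\ge0$,*

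$$\sqrt\varepsilon\,T(\zeta)\le32\Lambda+\sqrt{\frac{32\Lambda H}{8+h}}.$$

The proof plays two effects of the multiplier against each other. When $\eta$ is small, good actions multiply quickly, which cannot continue for long. When $\eta$ is large, our Lyapunov function increases at a rate of order $(1+h)\eta$.

For the reverse bound, write $s=\max f-f$ and consider the following condition.

**(R)** *There are $\alpha\ge1/2$ and $b,s_0>0$ such that the law of $s$ under $\mu_0$, restricted to $[0,s_0]$, has a density between $bs^{\alpha-1}$ and $2bs^{\alpha-1}$.*

For example, let $f\in C^2([0,1]^d)$ have a unique maximizer that is interior and nondegenerate, and let $\mu_0$ have a positive continuous density. Polar coordinates at the maximizer show that $s$ has density $(c+o(1))s^{d/2-1}$ as $s\to0$, with $c>0$. Hence (R) holds with $\alpha=d/2$.

***Proposition 2.*** *Let $U=f(x)$ satisfy (R), and set $\Gamma=\sqrt{(1+h)/\alpha}$. Then $T_*=\infty$ and*

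$$\frac{1\wedge\Gamma}{38}\le\liminf_{t\to\infty}\frac{-\ln G(\mu_t)}{\sqrt\varepsilon\,t}\le\limsup_{t\to\infty}\frac{-\ln G(\mu_t)}{\sqrt\varepsilon\,t}\le1200\ln(1+\Gamma).$$

*In particular, if $1+h\le2\alpha$, both limits lie within universal factors of $\Gamma$.*

The upper bound compares two estimates for the mass of actions better than the median. The budget forces this mass to be small whenever selection is strong, while the convexity of $\Phi$ as a function of $U$ keeps it from being too small.

At fixed accuracy, the same argument gives matching bounds for all $d$ and $h$ in the example

$$\Omega=[0,1]^d,\qquad U=f(x)=1-\max_ix_i,\qquad\mu_0\text{ uniform}.\tag{4}$$

***Proposition 3.*** *For each $\zeta\le10^{-6}$, there are $c_\zeta,C_\zeta>0$ depending only on $\zeta$ such that, in example (4), for all $d\ge1$ and $h\ge0$,*

$$c_\zeta\left(1+\sqrt{\frac d{1+h}}\right)\le\sqrt\varepsilon\,T(\zeta)\le C_\zeta\left(1+\sqrt{\frac d{1+h}}\right).$$

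## 3.3 Potential games

In a game, the ranking of actions changes with time, and a currently optimal action may have been depleted earlier. A long horizon overcomes both difficulties.

***Proposition 4.*** *Let $U$ be a potential game and $h>0$. Suppose that every closed ball of radius $\zeta/4$ has $\mu_0$-measure at least $e^{-H}$, and set $\theta=1+16H/(h\zeta)$. If $h\ge2\cdot10^6\,\theta^2\zeta^{-7/2}$, then*

$$\sqrt\varepsilon\,T(\zeta)\le10^5\,\theta^2\zeta^{-2}.$$

The proof restricts the rank-dependent term to a small top fraction of the population, which limits its sensitivity to changes of ranking. It also uses the fact that patient agents deplete a bad action much more slowly than they can restore a rare good one.

Combining Propositions 3 and 4 locates the threshold.

***Proposition 5.*** *Fix $\varepsilon>0$, $\zeta\le10^{-6}$ and a sequence $\delta_d\in(0,\infty]$. Let $\mathcal T_d$ be the supremum of $T(\zeta)$ over all potential games on $[0,1]^d$ satisfying Assumption 1, with uniform $\mu_0$ and discount rate $\delta_d$. Then*

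$$\limsup_{d\to\infty}\mathcal T_d<\infty\quad\Longleftrightarrow\quad\limsup_{d\to\infty}d\,\delta_d<\infty.$$

For concave potentials, there is a bound valid at all times and all positive horizons.

***Proposition 6.*** *Let $U$ be a potential game with concave $P$, and let $\delta<\infty$. For every $\nu\in\mathcal P$ and $t>0$,*

$$P(\nu)-P(\mu_t)\le\frac{5\cdot10^4}{\sqrt\varepsilon\,t}\left(1+\frac{\delta\,\mathrm{KL}(\nu|\mu_0)}{\varepsilon t}\right)^2.$$

## 3.4 Some remarks

As $\delta\to0$, Propositions 4 and 6 give the orders $\zeta^{-2}$ and $1/t$ known for the Frank–Wolfe method [11,14]. That method calls an exact best-response oracle. Here the agents only imitate one another, at a fixed aggregate cost.

The speed-up does not conflict with the $\sqrt d$ barrier of [13]. For $U=f(x)$, the density $\mathrm d\mu_t/\mathrm d\mu_0$ is log-*convex* in $f$. Patient agents expect to leave mediocre actions soon, so they spend little on distinguishing among them. The budget shifts toward rare good actions.

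In [22], a term $\chi\eta^{-2-\xi}$ with $\xi\ge0$ is added to the left-hand side of (3). Step 2 of the proof of Lemma 1 then gives a multiplier that is locally Lipschitz in $(\mu,\chi)$ up to $\chi=0$. Hence the regularized trajectories converge to ours as $\chi\to0$, uniformly on compact subintervals of $[0,T_*)$. The asymptotic rate in Proposition 2 concerns $\chi=0$ only.

# 4. Demonstrative example

We compare the three protocols of [22] on example (4). Let $\kappa$ be the uniform distribution. In the BNN model of [22], equations (2)–(3) hold with $\kappa$ as the integrating measure, and agents jump from $x$ to $\mathrm dz$ at rate $(V(z)-V(x))_+\kappa(\mathrm dz)$. The logit model has the form $\mathrm d\mu_t/\mathrm dt=\pi_t-\mu_t$, with $\pi_t\in\mathcal P$ and $\mathrm{KL}(\pi_t|\kappa)\le\varepsilon$.

***Proposition 7.*** *In example (4), let $\zeta\le1/8$ and let $\delta$ be arbitrary. For the BNN model, $\sqrt\varepsilon\,T(\zeta)\ge\frac16(2\zeta)^{-d/2}$. For the logit model, $T(\zeta)=\infty$ whenever $d\ln\frac1{2\zeta}>2\varepsilon+\ln4$.*

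**Table 1.** Hitting time in example (4) for fixed $\varepsilon$, fixed $\zeta\le10^{-6}$ and large $d$.

| Protocol | Horizon | $T(\zeta)$ |
|---|---|---|
| Logit | any | $\infty$ |
| BNN | any | at least exponential in $d$ |
| Replicator | $h=0$ | of order $\sqrt d$ |
| Replicator | $1\le h\le d$ | of order $\sqrt{d/h}$ |
| Replicator | $h\ge d$ | of order $1$ |

Among these models, dimension-free convergence requires both imitation and foresight.

# 5. Conclusion

At equal exploration cost, foresight never improves the instantaneous gain of a replicator population in a potential game. It nevertheless improves the convergence rate at a nondegenerate maximum of a population-independent utility by a factor of order $\sqrt{1+h}$, for $1+h\le d$. In Lipschitz potential games, a horizon of order $d$ is the threshold for reaching a fixed small Nash gap from the uniform distribution in bounded time.

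Two questions remain open. For $\Gamma\gg1$, the bounds of Proposition 2 differ by a factor of order $\ln\Gamma$. For general potential games with $h\ll d$, we know that the worst-case time diverges, but not its order.

# Appendix

Replacing $(t,V,\eta)$ by $(\sqrt\varepsilon\,t,V/\sqrt\varepsilon,\sqrt\varepsilon\,\eta)$ reduces the model to $\varepsilon=1$ with the same $h$. We use this normalization throughout, except for the logit model. We write $\mathbb E$, $\mathbb V$ and $G$ for the quantities at the current distribution $\mu$. Equations (2)–(3) become

$$V=\frac U\eta+hK,\qquad K(x)=\frac12\int_\Omega(V(z)-V(x))_+^2\,\mu(\mathrm dz),\qquad\mathbb EK=\frac12\mathbb VV=1.\tag{5}$$

In particular, $\|\mathrm d\mu_t/\mathrm dt\|_{\rm TV}\le\sqrt2$.

## A.1 The HJB equation

***Proof of Lemma 1***

***Step 1. Fixed multiplier.*** Fix $\mu$ and $\eta>0$. For $u\in[0,1]$, set $q(u)=\mu(U>u)$, $S(u)=\int_u^1q$, and

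$$v(u)=\frac1\eta-\int_u^1\frac{\mathrm da}{\sqrt{\eta^2+2h\eta S(a)}}.\tag{6}$$

The function $v$ is convex, and $0<v'\le1/\eta$. Define

$$r(u)=\mathbb E\,(v(U)-v(u))_+=\int_u^1qv',\qquad k(u)=\frac12\mathbb E\,(v(U)-v(u))_+^2=\int_u^1rv'.$$

Almost everywhere, $(1/v')'=-h\eta qv'=h\eta r'$. Comparing values at $u=1$ gives

$$\eta(1+hr)v'=1.\tag{7}$$

This is the envelope relation familiar from on-the-job search [6]. It implies $(v-hk)'=1/\eta$, and hence

$$v(u)=u/\eta+hk(u).\tag{8}$$

Thus $V=v(U)$ solves the first equation of (5), with $K=k(U)$.

For uniqueness, let $V_1,V_2$ be continuous solutions, and let $x$ maximize $V_1-V_2$. Then $V_1(z)-V_1(x)\le V_2(z)-V_2(x)$ for all $z$. Hence $K_1(x)\le K_2(x)$, and so $V_1(x)\le V_2(x)$. By symmetry, $V_1=V_2$.

***Step 2. Cost constraint.*** Let $\mathcal O=\{\mu:\mathbb V_\mu U(\cdot,\mu)>0\}$. Outside $\mathcal O$, the constraint cannot hold. On $\mathcal O$, (6) gives $\partial\ln v'/\partial\ln\eta\in[-1,-1/2]$. Since

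$$\mathbb VV=\frac12\iint\big(v(U(z))-v(U(x))\big)^2\mu(\mathrm dz)\mu(\mathrm dx),$$

we obtain $\partial\ln\mathbb VV/\partial\ln\eta\in[-2,-1]$. Hence exactly one $\eta(\mu)$ satisfies $\mathbb VV=2$.

The function $S(u)$ is Lipschitz in $\mu$, uniformly in $u$. Therefore $V\in C(\Omega)$ and $\mathbb VV$ are locally Lipschitz in $(\mu,\eta)$. The derivative bound then shows that $\eta(\mu)$, and with it $V$, is locally Lipschitz on $\mathcal O$.

***Step 3. EGD.*** If $\mu_0\notin\mathcal O$, then $U(\cdot,\mu_0)$ is constant by full support, so $\mu_0$ is a Nash equilibrium. Otherwise, (1) is equivalent to $\mu_t=e^{g_t}\mu_0/\int e^{g_t}\mathrm d\mu_0$ with $\dot g_t=V$ and $g_0=0$. The Picard–Lindelöf theorem in $C(\Omega)$ gives a unique maximal solution.

By (5) and $K\ge0$, this solution satisfies

$$\frac{\partial}{\partial t}\ln\frac{\mathrm d\mu_t}{\mathrm d\mu_0}=V-\mathbb EV\ge\frac{U-\mathbb EU}\eta-h.\tag{9}$$

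Suppose that $T_*<\infty$. The speed bound shows that $\mu_t$ has a limit $\mu_*$. This limit lies outside $\mathcal O$, since otherwise $g_t$ would converge and the solution would extend.

Let $\varsigma=\sqrt{\mathbb VU}$. Accounting for the changes of both $\mu_t$ and $U$, we have almost everywhere

$$|(\varsigma^2)'|\le\mathbb E\big[(U-\mathbb EU)^2|V-\mathbb EV|\big]+2\sqrt2L\varsigma\le3\sqrt2\,\varsigma.$$

Since $v'\le1/\eta$ and $\varsigma\to0$ as $t\uparrow T_*$, it follows that $\eta\le\varsigma/\sqrt2\le\frac32(T_*-t)$. Thus $\int_0^{T_*}\mathrm dt/\eta=\infty$.

If $G(\mu_*)>0$, then $U-\mathbb EU\ge G(\mu_*)/2$ on a fixed nonempty open set for all $t$ near $T_*$. By (9), the mass of this set would diverge. Hence $G(\mu_*)=0$. □

We note three consequences. First, $t<T_*$ whenever $G(\mu_t)>0$. Second, a potential is nondecreasing along the solution, because $V$ is an increasing function of $U$. Third, for $h>0$, equations (6)–(7) give $2r+hr^2=2S/\eta\le2/\eta$. Since $\mathbb EV-V\le r(U)$, we obtain

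$$V-\mathbb EV\ge-\sqrt{\frac2{h\eta}}.\tag{10}$$

## A.2 Two auxiliary estimates

For $m\in(0,1]$, $\mu\in\mathcal P$ and continuous $g:\Omega\to[0,1]$, define

$$D_m(g,\mu)=3m^{2/3}\int_0^1\big(\mu(g>u)\wedge m\big)^{1/3}\mathrm du\in[0,3m].$$

Shifting the variable $u$ shows that

$$|D_m(g_1,\mu)-D_m(g_2,\mu)|\le3m\|g_1-g_2\|_\infty.\tag{11}$$

***Lemma A1.*** *In a potential game, set $\mathcal L_m(t)=P(\mu_t)+D_m(U(\cdot,\mu_t),\mu_t)$. For $0\le t_0\le t_1<T_*$,*

$$\mathcal L_m(t_1)-\mathcal L_m(t_0)\ge\left(2+\frac{h\sqrt m}4\right)\int_{t_0}^{t_1}\eta\,\mathrm dt-5mL(t_1-t_0).$$

***Proof.*** The functions $\mathcal L_m$ and $\eta$ are continuous. It therefore suffices to bound the lower right Dini derivative $D_+\mathcal L_m(t)$ at each $t$.

***Step 1. Flux through utility levels.*** Freeze $g=U(\cdot,\mu_t)$. The derivative of $t'\mapsto\mu_{t'}(g>u)$ at $t'=t$ is

$$J(u)=\mathbb E\big[(V-\mathbb EV)\mathbf 1_{g>u}\big]=(1-q)r+q\,\mathbb E(v(u)-V)_+\ge(1-q)r.\tag{12}$$

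Both $J$ and $r$ vanish where $q=0$, and $r>0$ where $q>0$. All integrals in $u$ below are over $\{q>0\}$. By Fubini's theorem,

$$\int J\,\mathrm du=\frac{\mathrm dP}{\mathrm dt},\qquad\int Jv'\,\mathrm du=\mathbb VV=2,\qquad\int(1-q)rv'\,\mathrm du=\mathbb EK=1.\tag{13}$$

For $t'$ slightly larger than $t$, we have $\mu_{t'}\ge e^{-C(t'-t)}\mu_t$ for some $C$. The difference quotients of the integrand of $D_m(g,\mu_{t'})$, including its prefactor, are thus bounded below. Their limit is $(m/q)^{2/3}J$ where $0<q<m$. Elsewhere their lower limit is nonnegative, because $J\ge0$.

Put $W=1\vee(m/q)^{2/3}$. Fatou's lemma, (11) and the speed bound give

$$D_+\mathcal L_m\ge\int WJ\,\mathrm du-3\sqrt2\,mL.$$

Multiplying the integrand by $1=\eta(1+hr)v'$ and using (12)–(13), we find

$$\int WJ\,\mathrm du\ge2\eta+h\eta I,\qquad I=\int W(1-q)r^2v'\,\mathrm du.$$

***Step 2. A lower bound for $I$.*** Let $\lambda>0$, and split the last integral in (13) into two parts. The set $\{Wr\ge\lambda\}$ contributes at most $I/\lambda$.

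On $\{Wr<\lambda\}$, we have $r<\lambda$ and $r^{3/2}<\lambda^{3/2}q/m$. Since $qv'=-r'$, this set contributes at most

$$\frac{\lambda^{3/2}}m\int_{\{r<\lambda\}}r^{-1/2}(-r')\,\mathrm du\le\frac{2\lambda^2}m.$$

Hence $1\le I/\lambda+2\lambda^2/m$. Taking $\lambda=\sqrt m/2$ gives $I\ge\sqrt m/4$. Since $3\sqrt2<5$, the lemma follows. □

For the next lemma, let $U=f(x)$ satisfy (R). Then $T_*=\infty$: a total variation limit of $\mu_t$ is absolutely continuous with respect to $\mu_0$, so it cannot be concentrated on the null set $\{s=0\}$. Define

$$\beta_t=\int_0^t\frac{\mathrm dt'}\eta,\qquad F_t(a)=\mu_t(s\le a),\qquad\sigma_t=\min\{a:F_t(a)\ge1/2\}.$$

The derivative $\partial_tF_t(a)$ is the covariance of $V$ with an indicator that is nondecreasing in $f$. It therefore lies in $[0,1/\sqrt2]$, and $\sigma_t$ is nonincreasing. Markov's inequality gives $\sigma_t\le2G(\mu_t)$.

***Lemma A2.*** *Let $\Gamma=\sqrt{(1+h)/\alpha}$. If $\sigma_{t_0}\le s_0/64$, then for all $t\ge t_0$,*

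$$G(\mu_t)\ge\frac\alpha{100\,\beta_{t_0}}(1+\Gamma)^{-1200(t-t_0)-300}.$$

***Proof.*** Fix $t\ge t_0$ and write $\sigma=\sigma_t$. By (R), $\sigma>0$ and $F_t(\sigma)=1/2$.

***Step 1. Shape of the distribution.*** By (1) and (6), $\mathrm d\mu_t/\mathrm d\mu_0=e^{-\psi(s)}$, where $\psi$ is concave and $0\le\psi'\le\beta_t$. Set $Q(a)=b\int_0^as^{\alpha-1}e^{-\psi(s)}\mathrm ds$. On $[0,s_0]$ we have $Q\le F_t\le2Q$, so $Q\le1$ and $Q(\sigma)\ge1/4$. For $0<\lambda\le64$,

$$Q(\lambda\sigma)=b\lambda^\alpha\int_0^\sigma s^{\alpha-1}e^{-\psi(\lambda s)}\mathrm ds.\tag{14}$$

Taking $\lambda=64$ gives $1\ge64^\alpha e^{-63\beta_t\sigma}/4$. Since $\alpha\ge1/2$,

$$\beta_t\sigma_t\ge\frac{(6\alpha-2)\ln2}{63}\ge\frac\alpha{50}.\tag{15}$$

Next, let $0<y\le1/2$. Concavity gives $2\psi(s)\ge\psi((1-y)s)+\psi((1+y)s)$. By (14) and the Cauchy–Schwarz inequality,

$$(1-y^2)^\alpha Q(\sigma)^2\le Q((1-y)\sigma)\,Q((1+y)\sigma).$$

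Consequently,

$$F_t((1-y)\sigma)\ge\tfrac1{16}e^{-2\alpha y^2}.\tag{16}$$

***Step 2. Consequence of the budget.*** Keep $u=\max f-\sigma$ fixed. Throughout $[t,t+1/4]$, the set $\{f\le u\}$ has mass at least $\frac12-\frac1{4\sqrt2}\ge\frac14$.

Since $k$ is nonincreasing and $\mathbb EK=1$, this gives $k(u)\le4$. Since $v$ is increasing and $\mathbb VV=2$, it also gives $v(u)-\mathbb EV\ge-\sqrt8$. By (8), throughout this interval,

$$V-\mathbb EV\ge\frac{\sigma-s}\eta-4(1+h).$$

Set $B=\beta_{t+1/4}-\beta_t$. Integrating in time and using $\mu_{t+1/4}(\Omega)=1$, we obtain $\int e^{B(\sigma-s)}\mathrm d\mu_t\le e^{1+h}$. Hence

$$F_t((1-y)\sigma)\le e^{1+h-By\sigma}.\tag{17}$$

***Step 3. Iteration.*** Comparing (16) and (17), and using $\ln16\le3$, gives

$$By\sigma\le\alpha(4\Gamma^2+2y^2).$$

With $y=\Gamma\wedge\frac12$, this yields $B\sigma\le\alpha(6\Gamma+12\Gamma^2)$. By (15),

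$$\beta_{t+1/4}\le(1+300\Gamma+600\Gamma^2)\beta_t\le(1+\Gamma)^{300}\beta_t.$$

Iterating from $t_0$ gives $\beta_t\le\beta_{t_0}(1+\Gamma)^{1200(t-t_0)+300}$. Finally, (15) gives $G(\mu_t)\ge\sigma_t/2\ge\alpha/(100\beta_t)$. □

## A.3 Proofs

***Proof of Proposition 1***

We may assume $G(\mu_0)>\zeta$. Fix a finite $T\le T(\zeta)$, so that $G\ge\zeta$ on $[0,T]$.

***Step 1. Growth of good actions.*** On $\{f\ge\max f-\zeta/2\}$, we have $f-\mathbb Ef\ge G/2$. This set starts with mass $e^{-H}$ and ends with mass at most one. As in the usual analysis of multiplicative weights [7], (9) gives

$$\int_0^T\frac G\eta\,\mathrm dt\le2(H+hT).\tag{18}$$

***Step 2. Lyapunov function.*** Set

$$Y=4\max f-\mathcal L_1=\int_0^{\max f}\big(4-q-3q^{1/3}\big)\mathrm du.$$

We have $G=\int_0^{\max f}(1-q)\,\mathrm du$ and $1-q\le3(1-q^{1/3})\le3(1-q)$. Therefore $2G\le Y\le4G$.

Lemma A1 with $m=1$ and $L=0$ shows that $Y$ is decreasing, with $Y'\le-(2+h/4)\eta$ almost everywhere. Hence

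$$\int_0^T\frac\eta G\,\mathrm dt\le\frac{16}{8+h}\ln\frac{Y(0)}{Y(T)}\le\frac{16\Lambda}{8+h}.\tag{19}$$

***Step 3. Conclusion.*** By (18), (19) and the Cauchy–Schwarz inequality,

$$T^2\le\frac{32\Lambda(H+hT)}{8+h}\le\frac{32\Lambda H}{8+h}+32\Lambda T.$$

Solving this inequality proves the claim. □

***Proof of Proposition 2***

By (R), $H=\alpha\Lambda+O(1)$ as $\zeta\to0$. Since $32+\sqrt{32}<38$, Proposition 1 gives $T(\zeta)\le38\Lambda/(1\wedge\Gamma)$ for small $\zeta$. As $G(\mu_t)$ is nonincreasing, the lower bound on the rate follows.

In particular, $\sigma_t\to0$. Lemma A2 therefore applies for some $t_0$ and gives the upper bound. □

***Proof of Proposition 3***

Here $s$ has density $d\,s^{d-1}$ on $[0,1]$, so (R) holds with $\alpha=d$ and $s_0=1$. The upper bound is Proposition 1 with $H=d\Lambda$.

Let $T=T(\zeta)$. Since $G(\mu_0)\ge1/2$ and $|\mathrm dG/\mathrm dt|\le1/\sqrt2$, we have $T\ge1/2$. This suffices when $\Gamma>1$, so assume $\Gamma\le1$.

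We have $F_0(1/64)<1/2\le F_T(1/64)$. Hence $\sigma_{t_0}=1/64$ for some $t_0\le T$, and $G\ge1/128$ on $[0,t_0]$. Applying (18) on this interval with accuracy $1/128$ gives

$$\beta_{t_0}\le256(d\ln256+hT)\le256\,d\,(6+\Gamma T).$$

Lemma A2 now yields

$$\zeta\ge G(\mu_T)\ge\frac{e^{-1200\Gamma(T+1/4)}}{25600\,(6+\Gamma T)}.$$

Taking logarithms gives $\ln(1/\zeta)\le12+1201\,\Gamma\,(T+1/4)$. Since $\ln(1/\zeta)\ge13$ and $T\ge1/2$, we conclude that $T\ge1/(2000\Gamma)$. Together with $T\ge1/2$, this proves the lower bound. □

***Proof of Proposition 4***

Suppose that the claim fails. Set $\tau=\zeta/16$, and let $T$ be the largest multiple of $\tau$ not exceeding $10^5\theta^2\zeta^{-2}$. Then $G>\zeta$ on $[0,T]$. Define

$$X=\frac1T\int_0^T\frac{\mathrm dt}{h\eta}.$$

***Step 1. The multiplier is large on average.*** Consider a window $[t_0,t_0+\tau]\subset[0,T]$. Let $A$ be the closed ball of radius $\zeta/4$ about a maximizer of $U(\cdot,\mu_{t_0})$.

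The function $U(x,\mu)-\mathbb E_\mu U(\cdot,\mu)$ is $\frac52$-Lipschitz in $\mu$, and $\frac52\sqrt2\,\tau\le\zeta/4$. Hence $U-\mathbb EU\ge\zeta/2$ on $A$ throughout the window.

By (10) and the Cauchy–Schwarz inequality, $-\ln\mu_{t_0}(A)\le H+T\sqrt{2X}$. Since $\mu_{t_0+\tau}(A)\le1$, (9) gives

$$\frac\zeta2\int_{t_0}^{t_0+\tau}\frac{\mathrm dt}\eta\le h\tau+H+T\sqrt{2X}.$$

Sum over the $T/\tau$ consecutive windows and divide by $hT$. The assumption on $h$ implies $T/(h\tau)\le\sqrt\zeta$, so

$$\frac{\zeta X}2\le\theta+\sqrt{2\zeta X}\le\theta+2+\frac{\zeta X}4.$$

Thus $\zeta X\le16\theta$. By the Cauchy–Schwarz inequality,

$$h\int_0^T\eta\,\mathrm dt\ge\frac TX\ge\frac{\zeta T}{16\theta}.$$

***Step 2. Lyapunov function.*** Since $0\le U\le1$, the oscillation of $P$ is at most one. Lemma A1 with $\sqrt m=\zeta/(640\theta)$ gives

$$1+3m\ge10mT-5mT.$$

Hence $T\le81920\,\theta^2\zeta^{-2}+1$. This contradicts $T\ge10^5\theta^2\zeta^{-2}-1$. □

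***Proof of Proposition 5***

In Proposition 4, we may take $H=d\ln(4/\zeta)$. If $\limsup d\delta_d<\infty$, then $h\to\infty$ and $\theta$ is eventually bounded. Proposition 4 therefore applies for all large $d$ and bounds $\mathcal T_d$ uniformly.

Otherwise, $d/(1+h)\to\infty$ along a subsequence. Example (4) is a potential game satisfying Assumption 1, so Proposition 3 gives $\mathcal T_d\to\infty$ along that subsequence. □

***Proof of Proposition 6***

We may assume that $R=\mathrm{KL}(\nu|\mu_0)$ is finite. Set

$$\Delta(t)=(P(\nu)-P(\mu_t))_+,\qquad\theta(t)=1+\frac R{ht},\qquad a(t)=\frac{\theta(t)^2}t.$$

The function $\Delta$ is nonincreasing and at most one. Fix $t\ge1$ with $\Delta(t)>0$. Concavity gives $\mathbb E_\nu U-\mathbb EU\ge\Delta(t)$ at all times in $[0,t]$. In particular, $t<T_*$. By (9),

$$R\ge R-\mathrm{KL}(\nu|\mu_t)=\mathbb E_\nu\ln\frac{\mathrm d\mu_t}{\mathrm d\mu_0}\ge\Delta(t)\int_0^t\frac{\mathrm dt'}\eta-ht.$$

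The Cauchy–Schwarz inequality then gives $h\int_{t/2}^t\eta\,\mathrm dt'\ge t\Delta(t)/(4\theta(t))$. Applying Lemma A1 on $[t/2,t]$, we obtain

$$\Delta(t/2)\ge P(\mu_t)-P(\mu_{t/2})\ge\frac{\sqrt m\,t\,\Delta(t)}{16\,\theta(t)}-6mt.$$

The choice $\sqrt m=\Delta(t)/(192\,\theta(t))$ yields

$$\Delta(t)^2\le6144\,a(t)\,\Delta(t/2),$$

which also holds when $\Delta(t)=0$.

On $(0,1]$ we have $\Delta\le1\le a$, and always $a(t/2)\le8a(t)$. Induction over dyadic intervals gives $\Delta(t)\le49152\,a(t)$ for all $t>0$. Restoring $\varepsilon$ completes the proof. □

***Proof of Proposition 7***

Let $A=\{s\le2\zeta\}$, so that $\kappa(A)=(2\zeta)^d\le1/4$. By Markov's inequality, $G(\mu_t)\le\zeta$ implies $\mu_t(A)\ge1/2$.

In the BNN model, $V$ and $K$ are given by (5) with $\mu=\kappa$ and do not depend on time. Every jump increases $V$ and hence does not increase $K$. Thus $\mathbb E_{\mu_t}K\le\mathbb E_\kappa K=1$. The Cauchy–Schwarz inequality gives

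$$\frac{\mathrm d\mu_t(A)}{\mathrm dt}\le\int_\Omega\int_A(V(z)-V(x))_+\,\kappa(\mathrm dz)\mu_t(\mathrm dx)\le\sqrt{2\kappa(A)}.$$

Therefore $T(\zeta)\ge(2\zeta)^{-d/2}/(4\sqrt2)$.

In the logit model, $\mu_t$ is a mixture of $\kappa$ and the measures $\pi_{t'}$ with $t'\le t$. Convexity gives $\mathrm{KL}(\mu_t|\kappa)\le\varepsilon$. Passing to the partition $\{A,\Omega\setminus A\}$ gives

$$\mathrm{KL}(\mu_t|\kappa)\ge\mu_t(A)\,d\ln\frac1{2\zeta}-\ln2.$$

Under the stated condition, $\mu_t(A)\ge1/2$ is therefore impossible. □
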